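# A short proof of the null approximation for the maximal nonlinear conditional correlation test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (2010) tests the conditional independence of $X$ and $Y$ given $Z$ by a weighted sum of squared local canonical correlations. His main theorem approximates this statistic, under the null hypothesis, by a sum of independent largest eigenvalues of Wishart matrices. In this paper, the theorem is proved under its original conditions, with a polynomial error rate. The matrix expansion in the original proof is replaced by one inequality, and the multivariate strong approximation by a quantile coupling on the real line. It is also shown that the original proof overlooks the correlation between nearby evaluation points, and this gap is closed.

## 1. Introduction

This paper is concerned with the null distribution of the conditional independence test of Huang [7]. The test uses kernel estimators of the maximal nonlinear conditional correlation $\rho_1(X,Y|Z=z)$ at points $z_1,\dots,z_N$, computed from $p$ functions of $X$ and $q$ functions of $Y$. The main result of [7], Theorem 3.2, states that the normalized statistic can be coupled with a sum of $N$ independent largest Wishart eigenvalues with error
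$$O_P\big(\exp(-0.5(\ln n)^{1/9})(\ln n)^{3/32}\big),\tag{1.1}$$
where $p$ and $q$ tend to infinity with the sample size $n$, and $N$ may grow as well.

Dauxois and Nkiet [5] had treated unconditional independence with $p$ and $q$ fixed, and Cheng and Huang [4] later studied the conditional test for mixing data. The only argument for (1.1) that we know of is the one in [7]. It couples all the kernel estimators with a normal vector, by way of characteristic functions and the Prohorov distance, and then expands a product of four random matrices to second order. The first step could be shortened by citing a multivariate coupling such as those of Yurinskii [17] or Zhai [18], but this only moves the work elsewhere.

Both steps can be avoided. After standardization, each estimated correlation is squeezed between two quantities close to the operator norm of a sample mean. The statistic is therefore essentially the square of a single norm of a sample mean. Only this one real number has to be coupled, and Lindeberg's replacement method [10] is enough for that. This argument, in Sections 5.1 and 5.2, replaces all of Sections 7.1–7.3 of [7].

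One further step is needed because of a gap in [7]. The $z_k$'s are allowed to be only one bandwidth apart, and then the kernel estimators are correlated in the limit, contrary to Lemma 1 of that paper. We show that the theorem survives, since the largest eigenvalues lose this correlation as $p,q\to\infty$. This is an instance of the chaos phenomenon of Chatterjee [3]. Related results are in Bordenave, Lugosi and Zhivotovskiy [1] and Wang [16] for top eigenvectors, and in Kolupaiev [9] for bulk eigenvalues. The version needed here is proved in Section 5.3.

The results are stated in Section 2. Section 3 gives an example concerning the spacing of the $z_k$'s, Section 4 contains some remarks, and the proofs are collected in Section 5.

## 2. The test of conditional independence

### 2.1. Estimation of $\rho_1(X,Y|Z=z)$

Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be i.i.d. copies of $(X,Y,Z)$, where $Z$ has range $\mathcal Z\subset R^d$ and Lebesgue density $f_Z$. Let $\phi(X)$ and $\psi(Y)$ be vectors of $p\ge2$ and $q\ge2$ basis functions. The bases, the bandwidth $h$ and the points $z_1,\dots,z_N$ may depend on $n$. For a kernel $k_0$, put
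$$m=nh^d,\qquad K_k(z)=k_0\Big(\frac{z_k-z}{h}\Big),\qquad f_k=f_Z(z_k),\qquad \hat f_k=\frac1m\sum_{i=1}^nK_k(Z_i),$$
and write $E_k$ for expectation given $Z=z_k$.

Let $\rho_k$ be the largest correlation between a linear function of $\phi(X)$ and a linear function of $\psi(Y)$, given $Z=z_k$. This is the approximation to $\rho_1(X,Y|Z=z_k)$ used in [7]. Its estimator $\hat\rho_k$ is the same quantity for the empirical distribution with weights proportional to $K_k(Z_i)$. The test statistic is
$$T_n=c_Km\sum_{k=1}^N\hat f_k\hat\rho_k^2,\qquad c_K=1\Big/\int k_0^2 .$$

### 2.2. Asymptotic properties

Below, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $c$ is a positive constant that may change from line to line. The symbols $\tilde O$ and $\tilde O_P$ mean $O$ and $O_P$ up to a fixed power of $\ln n$, uniformly in all indices. A random matrix is called *standard* if its entries are i.i.d. $N(0,1)$.

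The following conditions, all taken from [7], are assumed throughout.

- **(R1)** Given $Z=z\in\mathcal Z$, $(X,Y)$ has a density $f(x,y|z)$ with respect to a $\sigma$-finite measure $\mu$. Both $f(x,y|z)$ and $f_Z(z)$ are twice differentiable in $z$.
- **(R2)** $f(x,y|z)$ and its first and second partial derivatives in $z$ are dominated by a $\mu$-integrable function of $(x,y)$.
- **(R3)** $f_Z$, its first and second partial derivatives, and $1/f_Z$ are bounded on $\mathcal Z$.
- **(K)** $k_0$ is a probability density with mean zero, and $k_0(t)\le ce^{-\gamma|t|^2}$ for some $\gamma>0$.
- **(B1)** The components of $\phi$ are bounded by 1 in absolute value, and their span contains the constants. The same holds for $\psi$.
- **(B2)** The eigenvalues of $E_k\phi\phi^T$ and $E_k\psi\psi^T$ are at least $\delta=\delta_n>0$.
- **(D1)** $h\asymp n^{-\alpha}$ with $1/(d+4)<\alpha<1/d$. The open ball of radius $\varepsilon_n$ about each $z_k$ lies in $\mathcal Z$, where $h/\varepsilon_n=O(n^{-\beta})$ for some $\beta>0$.
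- **(D2)** $N(p+q)^2M=O((\ln n)^{1/16})$, where $M=\max\{1,(p+q)/\delta\}$.

The first result is Theorem 3.1 of [7], with smaller powers of $\ln n$.

**Theorem 2.1.** *Both $\sum_k(\hat\rho_k^2-\rho_k^2)^2$ and $\big(\sum_k\hat f_k\hat\rho_k^2-\sum_kf_k\rho_k^2\big)^2$ are $O_P((\ln n)^{1/8}/m)$.*

The proof is in Section 5.1. To describe the null distribution, let $R$ be an $N\times N$ correlation matrix. Let $G_1,\dots,G_N$ be jointly normal standard $(p-1)\times(q-1)$ matrices with
$$E\,G_{k,ij}G_{l,i'j'}=R_{kl}\,1\{i=i',\,j=j'\},$$
and put $\Lambda_R=\sum_k\|G_k\|^2$. The overlap of the kernel windows is measured by the correlation matrix with entries
$$r_{kl}=r\Big(\frac{z_l-z_k}h\Big),\qquad r(w)=c_K\int k_0(t)k_0(t+w)\,dt\le ce^{-\gamma|w|^2/2}.\tag{2.1}$$
Finally, let
$$\kappa=\min\{\alpha/2,\ (1-\alpha d)/6,\ (\alpha(d+4)-1)/2\}>0 .$$

**Lemma 1.** *Suppose that $X$ and $Y$ are conditionally independent given $Z$, and that $\max_{k,l}|R_{kl}-r_{kl}|=O(h)$. Then the data and $\Lambda_R$ can be defined on one probability space so that $T_n-\Lambda_R=\tilde O_P(n^{-\kappa})$.*

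The next lemma concerns normal matrices only. In it, $d_{TV}$ denotes the total variation distance between laws.

**Lemma 2.** *Suppose that $p,q\to\infty$, that $0\le R_{kl}\le r_*$ for $k\ne l$ with a constant $r_*<1$, and that the row sums of $R$ are bounded. Then $d_{TV}(\Lambda_R,\Lambda_I)\to0$.*

The lemmas are proved in Sections 5.2 and 5.3. They give the main theorem.

**Theorem 2.2.** *Suppose that $X$ and $Y$ are conditionally independent given $Z$, and that (a) or (b) holds:*

*(a) $|z_k-z_l|\ge h\ln n$ for $k\ne l$;*

*(b) $|z_k-z_l|\ge h$ for $k\ne l$, and $p,q\to\infty$.*

*Then, on an extension of the probability space, there are independent $\lambda_1,\dots,\lambda_N$, each distributed as the largest eigenvalue of $CC^T$ for a standard $(p-1)\times(q-1)$ matrix $C$, such that*
$$T_n-\sum_{k=1}^N\lambda_k=\tilde O_P(n^{-\kappa}).$$

The proof is in Section 5.4. Case (b) is the setting of [7]: the spacing is its condition (3.18), and $p,q\to\infty$ is imposed in its Section 3.1. The error is smaller than (1.1), so Theorem 2.2 contains Theorem 3.2 of [7].

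Corollary 1 of [7] also follows, without its conditions on $p/q$. The proof is in Section 5.5.

**Corollary 1.** *Suppose that the conditions of Theorem 2.2(b) hold and that $p^3q^3=o(\sqrt N\max(p,q)^{1/3})$. Let $\sigma^2=\operatorname{Var}\lambda_1$. Then $\sigma\ge c\max(p,q)^{1/3}$ for large $n$, and $(T_n-NE\lambda_1)/(\sigma\sqrt N)$ converges in distribution to $N(0,1)$.*

## 3. An example

The following example shows that a spacing of $h$ does not make the kernel estimators asymptotically independent.

**Example 1.** Let $X,Y,Z$ be independent and uniform on $[0,1]$, and let $k_0$ be the standard normal density. Take $h=n^{-1/2}$, $\varepsilon_n=1/4$, $N=2$, $z_1=1/2$ and $z_2=1/2+h$. Let $\phi$ and $\psi$ consist of the indicators of the two halves of $[0,1]$.

Conditions (R1)–(D2) hold for large $n$, and $r_{12}=e^{-1/4}$. By Lemma 1, $T_n$ converges in distribution to $G_1^2+G_2^2$, where $G_1$ and $G_2$ are $N(0,1)$ with correlation $e^{-1/4}$. This limit has variance $4+4e^{-1/2}$, so it is not $\chi^2_2$.

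Lemma 1 of [7] covers this design and would make $G_1$ and $G_2$ independent. The trouble is the first term of (7.2) there, which is not negligible when $|z_k-z_l|=h$.

## 4. Concluding remarks

1. Case (a) covers the design in Section 4 of [7], and it allows fixed $p$ and $q$. Its proof does not use Lemma 2 or any limit theorem.

2. Lemma 2 is needed only where the argument of [7] fails. It uses the Tracy–Widom limit for a single Wishart matrix, which enters [7] in the proof of the corollary. By Example 1, the condition $p,q\to\infty$ cannot be dropped from case (b).

3. The approximation conditions (3.1) and (3.2) of [7] are not used. They serve to relate $\rho_k$ to $\rho_1(X,Y|Z=z_k)$.

## 5. Proofs

Throughout, $n$ is large. Two couplings with a common marginal are placed on one probability space by means of regular conditional distributions.

### 5.1. Proof of Theorem 2.1

We begin with the usual kernel moments.

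**Fact 1.** *Uniformly over $k$, $l$ and functions $g=g(X,Y)$ with $|g|\le1$,*
$$h^{-d}E[K_k(Z)g]=f_kE_kg+O(h^2),\tag{5.1}$$
$$c_Kh^{-d}E[K_k(Z)K_l(Z)g]=r_{kl}f_kE_kg+O(h).\tag{5.2}$$

*Proof.* Let $J(z)=f_Z(z)E(g|Z=z)$ on $\mathcal Z$ and $J=0$ elsewhere. By (R1)–(R3), $J$ is bounded, and Taylor's formula gives
$$J(z_k-ht)=J(z_k)-h\,t^T\nabla J(z_k)+O(h^2|t|^2)\qquad\text{for }|t|<\varepsilon_n/h,$$
with $\nabla J(z_k)$ bounded. Integrate against $k_0(t)$, which has mean zero, to get (5.1). Integrate against $c_Kk_0(t)k_0(t+(z_l-z_k)/h)$ to get (5.2). In both cases the region $|t|\ge\varepsilon_n/h$ contributes less than any power of $h$, by (K) and (D1). ∎

Next the bases are standardized. Choose $w_0$ with $w_0^T\phi=1$, and let $P$ be a $(p-1)\times p$ matrix whose rows are an orthonormal basis of $w_0^\perp$. Let $\Sigma_k$ be the covariance matrix of $P\phi(X)$ given $Z=z_k$. For any $w$, with $t=E_kw^TP\phi$,
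$$w^T\Sigma_kw=E_k\big((P^Tw-tw_0)^T\phi\big)^2\ge\delta|w|^2 .$$
Define $U_k=\Sigma_k^{-1/2}P(\phi(X)-E_k\phi)$, and define $V_k$ from $\psi(Y)$ in the same way. The vector $\xi_k=(1,U_k^T,V_k^T)^T$ satisfies $|\xi_k|^2\le5M$. Put
$$A_k=E_k\xi_k\xi_k^T=\begin{pmatrix}1&0&0\\0&I&B_k\\0&B_k^T&I\end{pmatrix},\qquad \hat A_k=\frac1{mf_k}\sum_{i=1}^nK_k(Z_i)\,(\xi_k\xi_k^T)(X_i,Y_i).$$
Then $\rho_k=\|B_k\|$, and the upper left entry of $\hat A_k$ is $\hat f_k/f_k$. Let $\hat B_k$ be the block of $\hat A_k$ corresponding to $B_k$, and let $\Delta_k=\|\hat A_k-A_k\|$.

By Fact 1, each entry of $\hat A_k$ has bias $O(Mh^2)$ and variance $O(M^2/m)$. Since $h^4=O(1/m)$,
$$N\sum_kE\Delta_k^2=O\big(N^2(p+q)^2M^2/m\big)=O\big((\ln n)^{1/8}/m\big).\tag{5.3}$$
In particular, the event $\{\max_k\Delta_k\le1/4\}$ has probability tending to 1.

**Fact 2.** *If $\Delta_k\le1/4$, then $\big|\hat\rho_k-\|\hat B_k\|\big|\le4\Delta_k(\|\hat B_k\|+\Delta_k)$.*

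*Proof.* Drop the index $k$ and write $\hat A=\begin{pmatrix}t&w^T\\w&D\end{pmatrix}$, where $t\ge3/4$ and $|w|\le\Delta$. The weighted empirical covariance matrix of $(U,V)$ is a positive multiple of $D-ww^T/t$, and $\|ww^T/t\|\le2\Delta^2$. Hence the diagonal blocks of $D-ww^T/t$ are within $2\Delta$ of the identity, and its off-diagonal block is within $2\Delta^2$ of $\hat B$. By the definition of $\hat\rho$ as a largest correlation,
$$\frac{\|\hat B\|-2\Delta^2}{1+2\Delta}\le\hat\rho\le\frac{\|\hat B\|+2\Delta^2}{1-2\Delta},$$
which gives the claim. ∎

On the above event, Fact 2 gives $|\hat\rho_k-\rho_k|\le7\Delta_k$. Also $|\hat f_k-f_k|\le f_k\Delta_k$. Thus $|\hat\rho_k^2-\rho_k^2|$ and $|\hat f_k\hat\rho_k^2-f_k\rho_k^2|$ are at most $c\Delta_k$. Theorem 2.1 follows from (5.3) and the Cauchy–Schwarz inequality. ∎

### 5.2. Proof of Lemma 1

The coupling comes from the following fact, which combines the classical quantile coupling with Lindeberg's method [10].

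**Fact 3.** *Let $S$ be $n^{-1/2}$ times a sum of $n$ independent copies of a random vector $\eta\in R^D$. Let $G$ be a centered normal vector in $R^D$, and let $\Psi:R^D\to R$ be 1-Lipschitz. Then $\Psi(S)$ and $\Psi(G)$ can be coupled so that, for every $\epsilon>0$,*
$$E|\Psi(S)-\Psi(G)|\le2\epsilon\sqrt D+\sqrt n\,|E\eta|+\frac1\epsilon\sum_{i,j}|E\eta_i\eta_j-EG_iG_j|+\frac{E|\eta|^3+E|G|^3}{\epsilon^2\sqrt n}.$$

*Proof.* We may assume $E|\eta|^3<\infty$. Let $F_1$ and $F_2$ be the distribution functions of $\Psi(S)$ and $\Psi(G)$. Couple the two variables by applying $F_1^{-1}$ and $F_2^{-1}$ to the same uniform variable. Their expected distance is then
$$\int|F_1-F_2|=Eg(G)-Eg(S),\qquad\text{where } g(x)=\int_0^{\Psi(x)}\operatorname{sign}(F_1-F_2).$$

The function $g$ is 1-Lipschitz. Let $g_\epsilon(x)=Eg(x+\epsilon\zeta)$ with $\zeta\sim N(0,I_D)$. Then $|g_\epsilon-g|\le\epsilon\sqrt D$ and $|\nabla g_\epsilon|\le1$. Putting one derivative on $g$ and the others on the normal density gives $|\partial_i\partial_jg_\epsilon|\le1/\epsilon$, and $|\partial_w^3g_\epsilon|\le2/\epsilon^2$ for unit vectors $w$.

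Now replace the copies of $\eta$ in $S$, one at a time, by independent copies of $G$. At each step, expand $g_\epsilon$ to second order about the normalized sum of the other $n-1$ terms, which is independent of the two terms exchanged. The expectation changes by at most
$$\frac{|E\eta|}{\sqrt n}+\frac1{2n\epsilon}\sum_{i,j}|E\eta_i\eta_j-EG_iG_j|+\frac{E|\eta|^3+E|G|^3}{3\epsilon^2n^{3/2}}.$$
Summing over the $n$ steps proves the fact. ∎

*Reduction to a norm.* For bounded $g(X,Y)$, the function $z\mapsto E(g|Z=z)$ is Lipschitz on the ball in (D1), by (R2). As $f_Z>0$ on that ball, conditional independence holds at the point $z_k$ itself. So $B_k=0$ and $\|\hat B_k\|\le\Delta_k$. When $\Delta_k\le1/4$, Fact 2 gives $|\hat\rho_k-\|\hat B_k\||\le8\Delta_k^2$, and hence
$$\big|\hat f_k\hat\rho_k^2-f_k\|\hat B_k\|^2\big|\le c\Delta_k^3 .$$
Let $S=(S_1,\dots,S_N)$ with $S_k=\sqrt{c_Kmf_k}\,\hat B_k$, and let $\Psi(S)=(\sum_k\|S_k\|^2)^{1/2}$. By (5.3),
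$$T_n=\Psi(S)^2+\tilde O_P(m^{-1/2}).\tag{5.4}$$
The function $\Psi$ is a norm dominated by the Euclidean norm, so it is 1-Lipschitz. The vector $S$ has the form required in Fact 3, with $D=N(p-1)(q-1)=\tilde O(1)$ and with $\eta$ made up of the blocks
$$\eta_k=\Big(\frac{c_K}{h^df_k}\Big)^{1/2}K_k(Z)\,U_kV_k^T .$$

*Moments of $\eta$.* By (5.1), $\sqrt n|E\eta|=\tilde O(\sqrt m\,h^2)$. By (5.2) and conditional independence,
$$E\,\eta_{k,ij}\eta_{l,i'j'}=r_{kl}\sqrt{f_k/f_l}\,(E_kU_kU_l^T)_{ii'}(E_kV_kV_l^T)_{jj'}+\tilde O(h).$$
We claim that this equals $R_{kl}1\{i=i',j=j'\}+\tilde O(h)$. If $|z_k-z_l|\ge h\ln n$, this is clear, since $r_{kl}=O(h)$ by (2.1).

Otherwise $z_l$ lies in the ball about $z_k$, so $f_k/f_l=1+\tilde O(h)$ and $\|\Sigma_k-\Sigma_l\|=\tilde O(h)$. If $w$ is a unit eigenvector of $\Sigma_k^{1/2}-\Sigma_l^{1/2}$ with eigenvalue $t$, then
$$w^T(\Sigma_k-\Sigma_l)w=t\,w^T(\Sigma_k^{1/2}+\Sigma_l^{1/2})w,$$
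so $|t|\le\|\Sigma_k-\Sigma_l\|/(2\sqrt\delta)$. Therefore $E_kU_kU_l^T=\Sigma_k^{1/2}\Sigma_l^{-1/2}=I+\tilde O(h)$. The same holds for $V$, and the claim follows.

In particular $E|\eta|^2=\tilde O(1)$. Since $|\eta|=\tilde O(h^{-d/2})$, we get $E|\eta|^3=\tilde O(h^{-d/2})$.

*Coupling.* Apply Fact 3 with $G=(G_1,\dots,G_N)$ and $\epsilon=h^{1/2}+m^{-1/6}$. This gives
$$E|\Psi(S)-\Psi(G)|=\tilde O\big(\epsilon+\sqrt m\,h^2+h/\epsilon+\epsilon^{-2}m^{-1/2}\big)=\tilde O(n^{-\kappa}).$$
Since $\Psi(G)^2=\Lambda_R$ has mean at most $D$, it follows that $\Psi(S)^2-\Lambda_R=\tilde O_P(n^{-\kappa})$. Together with (5.4), this proves Lemma 1. ∎

### 5.3. Proof of Lemma 2

By transposition, assume $a=p-1\le b=q-1$. Put
$$\nu=\sqrt a+\sqrt b,\qquad\tau=\nu^{4/3}(ab)^{-1/6}\asymp b^{1/2}a^{-1/6},\qquad\lambda(G)=\|G\|^2 .$$
For a random variable $W$, let $Q(W,t)=\sup_xP(x\le W\le x+t)$. The following standard results are used.

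- **(T1)** If $G$ is a standard $a\times b$ matrix and $b\ge a\to\infty$, then $(\lambda(G)-\nu^2)/\tau$ converges in distribution to the Tracy–Widom law, which is continuous and has unbounded support. See Johnstone [8] and, for arbitrary $b/a$, Theorem 1.4 of [13].
- **(T2)** (Poincaré.) A 1-Lipschitz function of a standard normal vector has variance at most 1.
- **(T3)** (Sudakov–Fernique with means [15, 2].) If two continuous Gaussian processes on a compact set have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected maximum of the first is no larger.
- **(T4)** (Prékopa [12].) A convex function of a standard normal vector has a log-concave distribution function.
- **(T5)** (Kolmogorov–Rogozin [14].) For i.i.d. $W_1,\dots,W_N$ and $t>0$, $Q(\sum_kW_k,t)\le c\,[N(1-Q(W_1,t))]^{-1/2}$, with $c$ absolute.

By (T1), $\|G\|-\nu\to0$ in probability. With (T2), this gives
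$$E(\|G\|-\nu)^2=O(1).\tag{5.5}$$

The point of the next fact is that its bound is $o(\tau^2)$.

**Fact 4.** *Let $G=rG'+\bar rH$, where $G'$ and $H$ are independent standard $a\times b$ matrices, $0\le r\le r_*$ and $\bar r=\sqrt{1-r^2}$. Then, uniformly in $r$,*
$$E|\langle\nabla\lambda(G),\nabla\lambda(G')\rangle|=O(ba^{-1/2}).$$

*Proof.* Let $s,u,v$ be the top singular value and unit singular vectors of $G$, and let $s',u',v'$ be those of $G'$. Put $x=u^Tu'$ and $y=v^Tv'$. Almost surely $\nabla\lambda(G)=2suv^T$, so the absolute inner product is
$$4ss'|xy|\le8\nu^2|xy|+4(s-\nu)^2+4(s'-\nu)^2 .$$
By (5.5), it suffices to show that $E|xy|=O(a^{-1/2})$.

Write $w_-$ for a vector $w$ without its first coordinate. For a matrix $\Gamma$ of any size, define
$$L(\Gamma)=\max_{|\bar u|=|\bar v|=1}\big\{\bar u^T\Gamma\bar v-\sqrt a\,|\bar u_-|-\sqrt b\,|\bar v_-|\big\}\ \ge|\Gamma_{11}|.$$
Let $\Gamma^+$ be the standard $(a+1)\times(b+1)$ matrix obtained by giving $G$ a new first row and column, independent of $(G',H)$. As in the comparison of Chevet and Gordon (see [6]), apply (T3) to $\bar u^T\Gamma^+\bar v$ and $g^T\bar u+g'^T\bar v$, where $g$ and $g'$ are independent standard normal vectors. The condition on increments is $2-2t_1t_2\le4-2t_1-2t_2$ for $t_1,t_2\le1$. Thus
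$$EL(\Gamma^+)\le E\Big(|g_1|+\big||g_-|-\sqrt a\big|+|g_1'|+\big||g'_-|-\sqrt b\big|\Big)\le5 .$$

Now rotate both coordinate systems, by rotations depending only on $G'$, so that $u'$ and $v'$ become the first basis vectors. The matrix $H$ remains standard and independent of $G'$. The first row and column of $G'$ vanish except for $G'_{11}=s'$. Let $\Gamma$ be the rotated $G$ with its first row and column replaced by those of the rotated $H$. That row and column are independent of the rest of $\Gamma$.

A matrix with the law of $\Gamma$ is therefore obtained from $\Gamma^+$ by applying the same rotations to its last $a$ rows and last $b$ columns, and then deleting its second row and column. Neither operation increases $L$, so $EL(\Gamma)\le5$.

In the rotated coordinates, $u=(x,u_-)$ and $v=(y,v_-)$. With $\bar u=(\bar rx,u_-)$ and $\bar v=(\bar ry,v_-)$,
$$s=u^TGv=\bar u^T\Gamma\bar v+(\bar r-\bar r^2)\Gamma_{11}xy+rs'xy .$$
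Since $|\bar u|^2=1-r^2x^2$ and $|\bar v|^2=1-r^2y^2$, homogeneity and the arithmetic–geometric mean inequality give
$$\begin{aligned}\bar u^T\Gamma\bar v&\le L(\Gamma)+\sqrt a\,|u_-||\bar v|+\sqrt b\,|\bar u||v_-|\\&\le L(\Gamma)+\nu-\tfrac{\sqrt a}2(x^2+r^2y^2)-\tfrac{\sqrt b}2(y^2+r^2x^2).\end{aligned}$$
Also $rs'xy\le r\nu xy+|s'-\nu|$. Completing the squares,
$$\tfrac{\sqrt a}2(x-ry)^2+\tfrac{\sqrt b}2(y-rx)^2\le2L(\Gamma)+|s-\nu|+|s'-\nu| .$$
The left side is at least $(1-r)^2\sqrt a\,|xy|$, and the right side has bounded mean. ∎

The second fact lets us remove a smoothing. Log-concavity is used in a similar spirit, for densities, by Meckes and Meckes [11].

**Fact 5.** *For $W=\Lambda_R$ or $W=\Lambda_I$ and any real $t$, $d_{TV}(W,W+t)\le2\sqrt{Q(W,|t|)}$.*

*Proof.* Take $t>0$. The distribution function $F$ of $W$ vanishes on $(-\infty,0]$, is positive elsewhere, and is log-concave by (T4). So $F$ is absolutely continuous and $F'/F$ is nonincreasing on $(0,\infty)$. Hence $F'(x-t)\ge F'(x)F(x-t)/F(x)$ for almost every $x>0$, and
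$$\int\big(F'(x)-F'(x-t)\big)_+dx\le\int_0^\infty F'(x)\min\Big\{1,\frac{Q(W,t)}{F(x)}\Big\}dx\le\int_0^1\sqrt{\frac{Q(W,t)}w}\,dw .\qquad∎$$

*Comparison after smoothing.* Let $\ell=\sqrt{Nb}\,a^{-1/5}$, and let $\zeta$ be an independent $N(0,1)$ variable. For a Borel set $A$, the function $\varphi(x)=P(x+\ell\zeta\in A)$ satisfies $|\varphi''|\le2/\ell^2$. Let $G_k^t=\sqrt t\,G_k+\sqrt{1-t}\,C_k$, with new independent standard matrices $C_k$. Gaussian integration by parts gives
$$E\varphi(\Lambda_R)-E\varphi(\Lambda_I)=\frac12\sum_{k\ne l}R_{kl}\int_0^1E\Big[\varphi''\Big(\sum_j\lambda(G_j^t)\Big)\big\langle\nabla\lambda(G_k^t),\nabla\lambda(G_l^t)\big\rangle\Big]dt .$$
Only first derivatives of $\lambda$ occur, and they grow at most linearly, so the identity follows from the smooth case by mollifying $\lambda$. Fact 4, with $r=tR_{kl}$, and the bound on the row sums now give
$$d_{TV}(\Lambda_R+\ell\zeta,\Lambda_I+\ell\zeta)=O(Nba^{-1/2}/\ell^2)=O(a^{-1/10}).\tag{5.6}$$

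*Removal of the smoothing.* Fix $t>0$. We first show that $Q(\Lambda_I,t\ell)\to0$. Note that $\ell/\tau\asymp\sqrt N\,a^{-1/30}$. Passing to subsequences, we may assume that $N$ is bounded or tends to infinity. In the first case, $Q(\Lambda_I,t\ell)\le Q(\lambda(C_1),t\ell)\to0$ by (T1). In the second case, (T1) and (T5) give
$$Q(\Lambda_I,t\ell)\le(1+t\ell/\tau)\,Q(\Lambda_I,\tau)=O(N^{-1/2}+a^{-1/30}).$$

The same conclusion holds for $\Lambda_R$. Indeed, $P(|\zeta|\le1)>1/2$, so by (5.6),
$$\tfrac12Q(\Lambda_R,t\ell)\le Q(\Lambda_R+\ell\zeta,(t+2)\ell)\le Q(\Lambda_I,(t+2)\ell)+o(1).$$
For $W=\Lambda_R$ and $W=\Lambda_I$, Fact 5 and dominated convergence then give
$$d_{TV}(W,W+\ell\zeta)\le2E\sqrt{Q(W,\ell|\zeta|)}\to0 .$$
Together with (5.6), this proves Lemma 2. ∎

### 5.4. Proof of Theorem 2.2

In case (a), $r_{kl}=O(h)$ for $k\ne l$ by (2.1), so Lemma 1 applies with $R=I$.

In case (b), apply Lemma 1 with $R=(r_{kl})$. The function $r$ is continuous and vanishes at infinity. Also $r(w)<1$ for $w\ne0$, since equality in the Cauchy–Schwarz inequality would make the density $k_0$ periodic. Hence $r_*=\sup_{|w|\ge1}r(w)<1$. The points $z_k/h$ are at least 1 apart, so (2.1) bounds the row sums of $R$. By Lemma 2, $\Lambda_R$ and $\Lambda_I$ can be coupled so that they are equal with probability tending to 1.

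In both cases $T_n-\Lambda_I=\tilde O_P(n^{-\kappa})$. Take the $\lambda_k$'s to be the summands of $\Lambda_I$. ∎

### 5.5. Proof of Corollary 1

This argument follows [7]. By (T1) and Fatou's lemma, applied to the squared difference of two independent copies of $\lambda_1$, we have $\sigma\ge c\tau\ge cb^{1/3}$ for large $n$. Since $\|C\|^2\le|C|^2\sim\chi^2_{ab}$, the Lyapounov ratio satisfies
$$\frac{E|\lambda_1-E\lambda_1|^3}{\sigma^3\sqrt N}=O\Big(\frac{p^3q^3}{b\sqrt N}\Big)\to0 .$$
So the standardized sum of the $\lambda_k$'s is asymptotically $N(0,1)$, and Theorem 2.2 transfers this to $T_n$. ∎

## References

[1] Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. arXiv:1903.04869.

[2] Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[3] Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

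[4] Cheng, Y.-H. and Huang, T.-M. (2012). A conditional independence test for dependent data based on maximal conditional correlation. *J. Multivariate Anal.* **107** 210–226.

[5] Dauxois, J. and Nkiet, G. M. (1998). Nonlinear canonical analysis and independence tests. *Ann. Statist.* **26** 1254–1278.

[6] Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50** 265–289.

[7] Huang, T.-M. (2010). Testing conditional independence using maximal nonlinear conditional correlation. *Ann. Statist.* **38** 2047–2091.

[8] Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* **29** 295–327.

[9] Kolupaiev, O. (2025). Spectral independence of almost fully correlated random matrices. arXiv:2503.21472.

[10] Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15** 211–225.

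[11] Meckes, E. S. and Meckes, M. W. (2013). On the equivalence of modes of convergence for log-concave measures. arXiv:1312.3094.

[12] Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

[13] Ramírez, J. A., Rider, B. and Virág, B. (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* **24** 919–944.

[14] Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6** 94–97.

[15] Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128** 3043–3046.

[16] Wang, H. (2022). Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.

[17] Yurinskii, V. V. (1977). On the error of the Gaussian approximation for convolutions. *Theory Probab. Appl.* **22** 236–247.

[18] Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* **170** 821–845.
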